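# How Many Winners Can Ballot Length Create? Instant Runoff Voting on a Line and at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Instant runoff voting (IRV) elections often limit the number of candidates a voter may rank. Tomlinson, Ugander and Kleinberg showed that, for fixed preferences over $k$ candidates, varying this ballot length can produce $k-1$ different winners. They asked how many are possible with one-dimensional preferences, for which their best construction gave $\Omega(\sqrt k)$. We answer this for single-peaked, single-crossing and 1-Euclidean preferences, with ties broken by a fixed order. In all three domains the maximum is
$$k-(1+o(1))\,\frac{k\ln\ln k}{\ln k}$$
with full ballots, and $k-\Theta(\sqrt k)$ when voters may submit partial ballots. We then analyze impartial culture in the limit of many voters. There, with probability tending to one as $k$ grows, the number of winners is only between $(\log k)^{2-o(1)}$ and $(\log k)^{3+o(1)}$. Short ballots are nonetheless inadequate in this model. The best probability with which any method can recover the full-ballot IRV winner from ballots of length $h\le k/2$ is $h/k$, up to constants and powers of $\log(k/h)$.

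## 1 Introduction

Under instant runoff voting, voters rank candidates, and the candidate with the fewest votes is eliminated round after round. A jurisdiction adopting IRV must decide how many ranks to print on the ballot. Some have allowed three, some five, and some as many as there are candidates.

This decision can determine the outcome. Tomlinson, Ugander and Kleinberg (2023) call a candidate a *truncation winner* if they win at some ballot length, with voter preferences held fixed. They constructed elections in which all but one of the $k$ candidates are truncation winners. Yet they found at most three in real elections, and about four on average in simulations with forty candidates.

There are two natural explanations for this gap. One is structure: voters who agree on a left-right spectrum might be unable to produce many winners. The other is rarity: many winners might require vote counts that chance does not supply. Little was proved about either. For single-peaked preferences, the maximum was known only to lie between $\Omega(\sqrt k)$ and $k-2$. For single-crossing and 1-Euclidean preferences no growing lower bound was known. For random elections, the evidence came from simulation.

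**Overview of Results.** We show that one-dimensional structure offers almost no protection. Even when voters rank all candidates by distance along a line, a $1-o(1)$ fraction of the candidates can be truncation winners. We also determine how many must be left out, with a sharp constant for full ballots.

| Preferences | Number of truncation winners | Theorems |
|---|---|---|
| Single-peaked, single-crossing or 1-Euclidean; partial ballots | maximum $k-\Theta(\sqrt k)$ | 1, 2 |
| The same domains; full ballots | maximum $k-(1+o(1))\,k\ln\ln k/\ln k$ | 3, 4 |
| Impartial culture; many voters | typically $(\log k)^{2-o(1)}$ to $(\log k)^{3+o(1)}$ | 6 |

Rarity, by contrast, is a valid explanation under impartial culture. We show that a count with ballot length $h$ follows the full count until about $(k/h)\log(k/h)$ candidates remain. It then elects a candidate who appears on nearly as many of the truncated ballots as any of these finalists. As $h$ varies, few candidates ever hold that position.

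Having few winners does not make short ballots safe. In the same model, the truncated ballots say almost nothing about which finalist wins the full count. Recovering that winner with constant probability requires $h=\Omega(k)$, however the ballots are processed (Theorem 5).

## 2 Related work

The closest work is that of Tomlinson, Ugander and Kleinberg (2023), whose model we use and whose questions on restricted preferences we answer. Their constructions introduced the device of timing a transfer by its depth on the ballot. Kilgour, Grégoire and Foley (2020) and Ayadi et al. (2019) studied truncated IRV in simulations and data. Dickerson, Martin and McCune (2023) found at most three truncation winners in 1171 real elections.

Filmus and Oren (2014) analyzed the ballot length needed under impartial culture for scoring rules and Copeland's rule. Halpern, Hossain and Tucker-Foltz (2024) proved worst-case impossibility results for finding the IRV winner from queries on proper subsets of candidates. De Panafieu, Durand and Lang (2026) determined the communication complexity of IRV. Their single-peaked lower bound uses the rankings we call plain, with a cascade of eliminations that carries a parity along the axis. Our full-ballot construction uses a cascade that carries a residue modulo $\lceil\ln k\rceil$.

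The Gaussian limit of impartial culture is classical; de Panafieu, Durand and Perarnau (2026) apply it to manipulation of IRV. Our analysis of this limit uses the statistically equivalent blocks of Tukey (1947).

## 3 Preliminaries

An election has $k$ candidates and $n$ voters. Each voter has a strict ranking, and their ballot is a nonempty prefix of it. Ballots are *full* if they are entire rankings. At ballot length $h$, only the first $h$ entries are kept. A ballot counts for its highest remaining candidate, and is *exhausted* if it has none. IRV repeatedly eliminates the candidate with the lowest tally, and the last one left is the winner $W_h$. The *full count* is the count with $h=k$. The *truncation winners* are the members of $\{W_1,\dots,W_k\}$.

A profile is *single-peaked* if there is an order of the candidates in which every prefix of every ranking is an interval. It is *single-crossing* if the voters can be ordered so that the preference between any two candidates changes at most once. It is *1-Euclidean* if voters and candidates are points on a line and voters rank by distance. This last condition implies the other two. For partial ballots, the definitions refer to the underlying rankings.

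Our worst-case upper bounds hold when ties are broken by any fixed priority order. They therefore also cover profiles in which tie-breaking never affects a winner. Our constructions work under every tie-breaking rule. They can also be made free of ties: replace each voter by $2^{k+1}$ copies and add $2^c$ voters located at candidate $c$, for each $c\in\{1,\dots,k\}$. This preserves all strict comparisons and makes tallies distinct modulo $2^{k+1}$.

## 4 Worst-case analysis on a line

### 4.1 The shape of a count with many winners

Fix a single-peaked or single-crossing profile, with partial ballots allowed. Let $t\ge1$ be an integer such that at most $t$ candidates are not truncation winners.

We first put both domains on an *axis*. In the single-peaked case, use the given order and set $z=0$. In the single-crossing case, call the $z$ candidates without first-place votes *fillers*. They are eliminated first at every length, so $z\le t$. The first-place supporters of each other candidate form an interval of voters, and we order these candidates as their supporters are ordered. If $a<b<c$, the voters up to a supporter of $b$ prefer $b$ to $c$, and those from that supporter on prefer $b$ to $a$. So the rankings are single-peaked on this axis (see also Elkind, Faliszewski and Skowron 2014).

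In both cases there are $m=k-z$ axis candidates, and those in any prefix of a ranking form an interval. *Step $j$* is the $j$th elimination of an axis candidate in the full count, and *time $j$* is the moment after it. A *block* is a maximal interval of eliminated axis candidates. A block is a *wall for $h$* if it contains the first choice of a voter whose top $h$ candidates have all been eliminated.

**Lemma 1.**

(a) *If there is no wall for $h$ at time $j$, the length-$h$ count agrees with the full count through step $j+1$.*

(b) *A wall for $h$ has at least $h-z$ members.*

(c) *No voter's top $h$ contains axis candidates on both sides of a wall for $h$.*

*Proof.* Without a wall, truncation has not yet changed any tally, which gives (a). The axis candidates in the top $h$ of the voter $v$ who defines a wall all lie in that wall, which gives (b).

A top $h$ violating (c) would contain the wall and its two remaining neighbors $a<b$. In the single-peaked case, that is more than $h$ candidates. In the single-crossing case, $v$ lies between the supporters of $a$ and those of $b$, and prefers $h$ candidates to both. Every voter up to $v$ therefore prefers these $h$ candidates to $b$, and every voter from $v$ on prefers them to $a$. ∎

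**Lemma 2.** *At any time, at most $t$ eliminated axis candidates lie outside the largest block.*

*Proof.* Suppose the largest block at time $j$ has $b$ members. By Lemma 1, none of the $j+z$ eliminated candidates wins at a length above $b+z$. So at most $b+z$ of them are winners, and $j-b\le t$. ∎

For $j\ge 3t$, call the largest block the *main block* $I_j$. It is the only block with more than $t$ members, so $I_j\subseteq I_{j+1}$. Call a length *long* if it exceeds $4t$. A wall for a long length has more than $3t$ members, so it is a main block containing $I_{3t}$. All but at most $5t$ candidates win at a long length.

Call a candidate *direct* if they are eliminated at some step $j+1>3t$ while adjacent to $I_j$. The main block grows only through such eliminations.

**Lemma 3.** *There are at most $5t+2$ direct candidates.*

*Proof.* Let $c$ be direct, eliminated at step $j+1$ on the right of $I_j$. Assume that some candidate to the right of $c$ remains at time $j$; this excludes at most one direct candidate on each side. It suffices to show that $c$ does not win at any long length $h$.

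If $I_j$ is not a wall for $h$, this follows from Lemma 1(a). Suppose that it is a wall and that $c$ wins. Let $E$ be the set of candidates to the right of $c$ eliminated by time $j$, so $|E|\le t$.

While $c$ remains, the tallies to the right of $c$ depend only on which candidates to the right of $c$ are gone. If these form a subset of $E$, truncation does not affect those tallies, since $|E|+z<h$. By induction, the first $|E|$ eliminations to the right of $c$ are the same in both counts.

Consider the moment when the length-$h$ count next eliminates a candidate $e$ to the right of $c$. The tally of $e$ equals its tally at time $j$ of the full count. By Lemma 1(c), a ballot counting for $c$ ranks above $c$ only fillers and members of $I_j\cup E$. So the tally of $c$ is at most its tally at time $j$. The full count eliminated $c$ in preference to $e$ at that time, so the length-$h$ count cannot eliminate $e$ now. This is a contradiction. ∎

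### 4.2 Partial ballots

These lemmas already give the right bound for partial ballots.

**Theorem 1.** *A single-peaked or single-crossing profile, with partial ballots allowed, has at most $k-\sqrt{k/5}+2$ truncation winners.*

*Proof.* Let $t\geq 1$ be the number of other candidates. If $m\le 3t$, then $k\le4t$. Otherwise the main block grows from at most $3t$ members to at least $m-1-t\ge k-2t-1$. Each direct elimination adds at most $t+1$ members, so $k\le 5t+1+(5t+2)(t+1)$. In both cases $k\le5(t+2)^2$. ∎

Both of our constructions place candidate $c\in\{1,\dots,k\}$ at the point $2^c$ and use two kinds of voters. A *plain* voter at $2^c$ has the ranking
$$c,\ c-1,\ \dots,\ 1,\ c+1,\ \dots,\ k.$$
For $2\le d\le c-1$, a *helper for $c$ of depth $d$* sits at $2^{c-1}+\frac34\,2^{c-d}$. This voter has the ranking
$$c-1,\ \dots,\ c-d+1,\ c,\ c-d,\ \dots,\ 1,\ c+1,\ \dots,\ k.$$
The helper *fires*, meaning that it transfers to $c$, when $c$ remains, the $d-1$ candidates just left of $c$ are gone, and $h\ge d$.

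**Theorem 2.** *For all large $k$, there is a 1-Euclidean profile with partial ballots and $k-O(\sqrt k)$ truncation winners.*

*Proof.* Let $s=\lceil\sqrt k\rceil$. Divide the axis into an initial *runway* of between $2s+2$ and $3s+1$ candidates, followed by *phases* $p=1,2,\dots$ of $s$ candidates each. Number the members of a phase $0,\dots,s-1$. Member $0$ is its *gate*, and members $1,\dots,s-2$ are its *prizes*. Let $H_p=s+p(s-2)$.

Give each gate $s$ helpers and each prize two. The helpers for member $i$ of phase $p$ have depth $H_p+1-i>s$, and their ballots end at the candidate they help. For each prize $c$, add $6k$ ballots $(c+1,c)$. Finally, add ballots of length one so that candidate $c$ in phase $p$ has $7k+c+4sp\le 12k$ first-place votes, with $p=0$ for the runway.

Fix a prize $c$ in phase $p$, and let $h$ be the depth of its helpers, so $H_{p-1}<h\le H_p$. Candidates are eliminated from left to right until a helper fires.

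In each phase before $p$, the gate's helpers fire. The gate then outlasts the rest of its phase, and its presence stops the prizes' helpers from firing. It gains at most $4s$ votes in total, so it is eliminated before any member of the next phase.

In phase $p$, the first helpers to fire are those for $c$. So $c+1$ is eliminated next, which raises $c$ above $13k$ votes. No other helper fires afterwards: those in phase $p$ are obstructed by $c$, and later ones are too deep. The other candidates are eliminated from left to right, and $c$ wins.

Every prize is thus a truncation winner, and only $O(\sqrt k)$ candidates are not prizes. ∎

### 4.3 Full ballots

The construction above relies on ballots that end early. With full ballots, the votes of eliminated candidates pile up on their neighbors, and this forces tallies to grow. We first show that there is limited room for growth.

Let $\lambda_j$ be the tally of the candidate eliminated at step $j$. We call it the *level* and also write $\lambda(c)$ for the level at which $c$ is eliminated. Tallies never decrease, so neither do levels.

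**Lemma 4.** *If $m>90t$, then $\lambda_{90t}\ge n/k^2$.*

*Proof.* Let $J=90t$ and $K=I_{3t}$, and suppose that $\lambda_J<n/k^2$. Then fewer than $n/k$ voters have their first choice in $I_J$. At any length, the winner ends with at least as many votes as the plurality winner starts with, hence at least $n/k$. So a winner in $I_J$ must receive a ballot whose first choice lies outside $I_J$.

Suppose that $c\in I_j$, with $3t\le j\le J$, lies to the right of $K$ and wins at a long length $h$. Just before the full count eliminates $c$, there must be a wall for $h$. This wall contains $K$, lies to the left of $c$, and shows that $h\le j+t$. By Lemma 1(c), the outside ballot received by $c$ comes from the right of $I_J$. So at most $j+t$ members of $I_J$ lie to the right of $c$, and at most $2j+t$ lie to the right of $K$. The same argument applies on the left.

The block $I_{10t}$ has at least $6t$ members outside $K$, so one of them wins at a long length. Say it is on the right. Then $I_J$ has at most $21t$ members to the right of $K$. Hence $I_{31t}$ has at least $6t$ members to the left of $K$, and one of these also wins at a long length. So $I_J$ has at most $63t$ members on the left. This gives $|I_J|\le 87t$, contradicting Lemma 2. ∎

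**Theorem 3.** *A single-peaked or single-crossing profile with full ballots has at most $k-(1-o(1))\,k\ln\ln k/\ln k$ truncation winners.*

*Proof.* We may assume that $t\le k\ln\ln k/\ln k$ and, by increasing $t$ if necessary, that $t\ge k/\ln k$. Consider the steps after $J=90t$ and up to $J'=m-t$. More than $t$ candidates compete at step $J'$, so $\lambda_{J'}\le n/t$. By Lemma 4,
$$\ln(\lambda_{J'}/\lambda_J)\le\ln(k^2/t)=(1+o(1))\ln k. \tag{1}$$

Let $c$ and then $c'$ be consecutive direct candidates on the same side, both eliminated during these steps. The candidates between them are all eliminated before $c$. Call those among them eliminated after time $J$ a *gap* $G$, and set $\Lambda_G=\lambda(c')$. By Lemmas 2 and 3, there are at most $5t+2$ gaps, each has at most $t$ members, and together they contain $k-O(t)$ candidates.

Just before $c$ is eliminated, every ballot whose first choice lies between $c$ and $c'$ counts for one of them, because ballots are full. So there are at most $2\Lambda_G$ such ballots. Only these ballots ever count for members of $G$. The $i$th last member of $G$ to be eliminated therefore has level at most $2\Lambda_G/i$. With $g=|G|$, this gives
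$$\sum_{e\in G}\ln\frac{\Lambda_G}{\lambda(e)}\ \ge\ \ln\frac{g!}{2^g}\ \ge\ g\ln\frac g6. \tag{2}$$

Call $e\in G$ *pending* from its own elimination until that of $c'$. The left side of (2) equals the sum over times $j$ of $\ln(\lambda_{j+1}/\lambda_j)$ multiplied by the number of pending members of $G$. A pending candidate lies either outside the main block or in the gap most recently absorbed on one of its two sides.

First sum (2) over the gaps with more than $\sqrt k$ members. At most $3t$ candidates are pending at once, so by (1) the sum is $O(t\ln k)$. These gaps therefore contain only $O(t)$ candidates.

The other gaps contain $N=k-O(t)$ candidates, of whom at most $t+2\sqrt k$ are pending at once. Summing (2) over these gaps and using convexity gives
$$N\ln\frac{N}{6(5t+2)}\le(t+2\sqrt k)(1+o(1))\ln k.$$
The left side is at least $(1-o(1))k\ln\ln k$, and the theorem follows. ∎

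The next construction matches this bound, including its constant.

**Theorem 4.** *For all large $k$, there is a 1-Euclidean profile with full ballots, at most $k^4$ voters, and at least $k-(1+o(1))\,k\ln\ln k/\ln k$ truncation winners.*

*Proof.* Let $g=\lceil\ln k\rceil$ and $q=\lceil\sqrt{\ln k}\,\rceil$. Let $P$ be the largest integer with $(3g)^P\le k/\ln k$, so $P\sim\ln k/\ln\ln k$.

*Layout.* Candidate 1 is the *anchor*. A runway follows it, and then come phases $1,\dots,P$. Phase $p$ consists of $u_p+5$ consecutive rows of $g$ candidates. Its member in row $a$ and column $i$, both counted from zero, is written $(a,i)$.

For an integer $u$, take $u_p=u$ if $p\le3q$ or $p=P$, and $u_p=qu$ otherwise. The two phase sizes are $s'=g(u+5)$ and $s=g(qu+5)$. Put
$$H_0=3gu,\qquad H_p=H_{p-1}+(g-1)u_p.$$
Choose $u$ as large as possible while leaving at least $H_0+s+1$ candidates for the runway. Then $s\sim k/P$, $s'\sim s/q$, and the runway has $(1+o(1))s$ members. For large $k$ and every $p$,
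$$H_{p-1}\ge(\text{size of phase }p)+s'+2. \tag{3}$$

*Voters.* The *prizes* of phase $p$ are the members $(a,i)$ with $1\le a\le u_p$ and $i\ge1$. Phase $p$ has the following helpers.

- Each member outside row 0 has two *short* helpers of depth $g$.
- Member $(0,i)$ has two *deep* helpers of depth $H_p-iu_p+1$.
- Prize $(a,i)$ has $g^2+1$ *deep* helpers of depth $H_p-(i-1)u_p-(a-1)$.

The deep helpers have depths between $H_{p-1}+1$ and $H_p+1$, which the length of the runway makes feasible. By (3), a deep helper cannot fire while an earlier member of the same phase remains.

Let $N_p=(3g)^{p-1}k^2$. Add plain voters so that candidate $c$ has $c$ first-place votes if it is in the runway, and $N_p+c$ if it is in phase $p$. The anchor has $N_{P+1}$. There are at most $k^4$ voters.

While the anchor remains, a ballot with first choice $j$ that is not firing counts for the nearest remaining candidate $c\le j$, or is exhausted. It is not exhausted if $j-c+2\le h$.

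Fix a prize $w=(a^*,i^*)$ in a phase $p^*<P$, and let $h$ be the depth of its deep helpers. We show that $w$ wins. The runway is eliminated first, from left to right. The phases are then processed in order, because every elimination in phase $p$ turns out to have a tally below $N_{p+1}$. We describe a phase assuming that $w$ survives the phases after $p^*$, and verify this assumption at the end. Write $N=N_p$.

*First pass.* Members are eliminated from left to right until helpers fire for some member $c$. This member is $(0,0)$ if $p<p^*$, it is $(0,i^*)$ if $p=p^*$, and it is $(1,0)$ if $p>p^*$.

The two extra votes put $c$ ahead of $c+1$, who is eliminated and raises $c$ above $2N$. Candidates $c+2,\dots,c+g-1$ then go in turn. Their ballots transfer to $c$, except for the two short helpers for $c+g$, which now fire. This pattern repeats to the end of the phase, leaving only the column of $c$.

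Outside the last row, each survivor $x$ gains two helpers and loses two. Its tally is $\sum_{j=0}^{g-1}(N+x+j)$, so tallies increase by exactly $g^2$ per row. If the column is not column 0, the survivor in the last row has fewer than $gN$ votes. It is eliminated next and transfers to the row before. In either case the last remaining member has the largest tally in the phase, and all these tallies are below $3gN=N_{p+1}$.

*Second pass.* The column is now eliminated from left to right until deep helpers fire. If $p\ne p^*$, the column is column 0. It contains no prizes, so the whole phase is eliminated.

If $p=p^*$, the first deep helpers to fire in this pass are those for $w$. Their $g^2+1$ votes put $w$ ahead of the next row. Absorbing that row gives $w$ at least $2gN$ votes, and absorbing the next gives it at least $3gN$. So $w$ outlasts its phase. By (3), it ends the phase with at least $4gN=\frac43N_{p+1}$ votes.

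*Survival of $w$.* Write $N'=N_{p^*+1}$. In phase $p^*+1$, the first pass eliminates candidates with at most $N'+k$ votes, so $w$ survives it. By (3), $w$ collects all but two of the ballots of row 0. It then has at least $(g+\frac43)N'-2$ votes. This exceeds every tally in the second pass, which is at most $g(N'+k)+2$.

When that phase ends, (3) shows that $w$ holds all the ballots of its first $s'$ members. So $w$ has at least $3gs'N_{p^*}$ votes. While $w$ remains, the anchor receives only ballots whose first choice is left of $w$. Its tally is at most
$$N_{P+1}+k^2+s\sum_{p\le p^*}(N_p+k)\ \le\ 4sN_{p^*}\ <\ 3gs'N_{p^*}.$$
Thus $w$ stays ahead of the anchor, whose tally exceeds those at all later eliminations within phases. In the final round, $w$ beats the anchor.

*Counting.* Every prize outside phase $P$ is a truncation winner. The other candidates are the anchor, the runway, phase $P$, at most $k/g$ candidates in column 0, and at most $5gP$ candidates in rows without prizes. They number $(1+o(1))s=(1+o(1))\,k\ln\ln k/\ln k$. ∎

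The two proofs locate the same trade-off. With rows of $g$ candidates, one candidate in $g$ is direct and cannot win. Each phase also multiplies tallies by about $g$, which leaves room for only $\ln k/\ln g$ phases, and one phase's worth of candidates is spent on the runway. The loss $k/g+k\ln g/\ln k$ is smallest near $g=\ln k$.

## 5 Ballot length in random elections

Under *impartial culture*, voters submit full, independent, uniformly random rankings. Throughout this section, we fix $k$ and let $n\to\infty$.

Each elimination is decided by differences between tallies with equal means. By the central limit theorem, the joint law of all the counts converges to that of an election in which each ranking has an independent $N(0,1/k!)$ weight. We work in this limit. The weighted sums of two functions $f,f'$ on rankings then have covariance $\mathbb E[ff']$, taken over a uniform ranking. We write $C$ for absolute constants and $\bar\Phi$ for the standard normal upper tail.

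### 5.1 The count as a race between random walks

For a set $R$ of candidates, the *$R$-prefix* of a ranking is its initial segment ending at its first member of $R$. Let $\mathcal G_R$ be generated by the total weights of all $R$-prefixes. A *procedure* produces sets $R_k\supset\dots\supset R_1$, with $|R_r|=r$, choosing $R_{r-1}$ from the information in $\mathcal G_{R_r}$. Every IRV count is a procedure.

In this section *round $r$* is the round with $r$ candidates remaining. Let $T_c(r,d)$ be the weight of the rankings that have $c$ in position $d$ and begin counting for $c$ in round $r$.

**Lemma 5.** *For any procedure, there are independent centered Gaussians $Z_c(r,d)$, with variances depending only on $k,r,d$, such that $T_c(r,d)-Z_c(r,d)$ is the same for all $c\in R_r$. The variables of round $r$ are independent of everything revealed earlier. Those with $d>h$ are jointly independent of the weights of the length-$h$ ballots.*

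*Proof.* For fixed $R_{r+1}$ and $R_r$, the variables $T_c(r,d)$ are weights of disjoint sets. They are independent, with a variance $\tau(r,d)$ that does not depend on $c$. Let $\bar T(r,d)$ be their average over $c\in R_r$.

By symmetry between the members of $R_r$, each difference $T_c(r,d)-\bar T(r,d)$ is uncorrelated with the weight of every $R_{r+1}$-prefix. For $d>h$, it is also uncorrelated with the weight of every length-$h$ ballot. Set
$$Z_c(r,d)=T_c(r,d)-\bar T(r,d)+\zeta(r,d),$$
where $\zeta(r,d)\sim N(0,\tau(r,d)/r)$ is new independent noise. Use new independent variables for $c\notin R_r$. Uncorrelated jointly Gaussian variables are independent, so the claims follow by induction over rounds. ∎

Define the *scores*
$$B^h_c(r)=\sum_{r'\ge r}\sum_{d\le h}Z_c(r',d),\qquad B_c=B_c^k.$$
These are independent random walks, one per candidate, and the length-$h$ count removes the remaining candidate with the lowest $B^h_c(r)$.

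The variance $v_h(r)$ of this score is the probability that a given member of an $r$-set is ranked first in that set and lies in the top $h$. With $\theta=h/k$,
$$\frac{1-e^{-r\theta}}r\le v_h(r)\le\frac1r,\qquad \theta-r\theta^2\le v_h(r)\le\theta. \tag{4}$$

We use two standard inequalities. By Harris (1960), increasing events of independent variables are positively correlated. By Brascamp and Lieb (1976), conditioning a Gaussian vector on a convex set does not increase the variance of a linear function.

**Lemma 6.** *Let $\mathcal H$ record the identities and scores of the candidates eliminated in the full count before round $r$. Given $\mathcal H$, the $r$ remaining scores $B_c(r)$ are i.i.d., with a law $\nu$ that stochastically dominates $N(0,1/r)$. Except with probability $O(e^{-\Omega(r)})$ over $\mathcal H$,*
$$\int e^{\lambda y}\,d\nu(y)\le\exp\!\Big(\frac{C\lambda}{\sqrt r}+\frac{\lambda^2}{2r}\Big)\quad\text{for all }\lambda\ge0. \tag{5}$$

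*Proof.* Let $b(r')$ be the score eliminated in round $r'$. Given $\mathcal H$, the survivors are independent walks conditioned to stay above $b$ in all rounds $r'>r$. This event is increasing in the increments, so Harris's inequality gives the domination. It is also convex, so $\nu$ and all its exponential tilts have variance at most $1/r$. It remains to show that the mean $\mu_r$ of $\nu$ is at most $C/\sqrt r$.

Let $S_r$ be the probability, given $b$, that a new independent walk stays above $b$ in all rounds before round $r$. Each round removes the minimum of an i.i.d. sample from the current conditional law. Therefore, as in Tukey (1947):

$(\ast)$ *In a round with $j$ competing walks, $S$ is multiplied by an independent factor distributed as the maximum of $j$ uniform variables.*

For $r'=\min(2r,k)>r$, the ratio $S_r/S_{r'}$ is thus distributed as the $(r+1)$th smallest of $r'$ uniform variables. It is at least $1/8$ except with probability $e^{-\Omega(r)}$.

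A walk that has survived to round $r'$ has mean $\mu_{r'}$ and variance at most $1/r$ in round $r$. Conditioning on an event of probability at least $1/8$ gives $\mu_r\le\mu_{r'}+\sqrt{8/r}$, by Cauchy–Schwarz. Iterating from $\mu_k=0$ proves the bound. ∎

For a length $H$, put
$$\theta=H/k,\qquad \ell=\ln(1/\theta),\qquad \rho=\lceil40\ell/\theta\rceil,\qquad \sigma=\rho^{-1/2}.$$
When $\rho\le k$, the *shortlist* for $H$ is the set $R_\rho$ of the full count. Write $y_c=B_c(\rho)$.

**Lemma 7.** *Suppose that $\rho\le k$ and that $\theta$ is below a small constant. With probability $1-O(\theta)$, every count of length $h\ge H$ agrees with the full count until the shortlist remains, and $|B_c^h(\rho)-y_c|\le\sigma$ for all shortlisted $c$ and all $h\ge H$.*

*Proof.* Use the variables of the full count, and let $\varepsilon_r=e^{-r\theta/4}$. By (4), $\sum_{d>H}Z_c(r,d)$ has variance at most $e^{-r\theta}/r$. By Kolmogorov's inequality, with probability at least $1-e^{-r\theta/2}$ we have $|\sum_{d>h}Z_c(r,d)|\le\varepsilon_r$ for all $c\in R_r$ and $h\ge H$. If this holds in all rounds $r\ge\rho$, then in those rounds
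$$|B_c^h(r)-B_c(r)|\le5\varepsilon_r/\theta\le\sigma.$$

In round $r$, each difference of two full scores receives a fresh Gaussian increment of variance at least $1/r^2$. So two remaining scores are within $10\varepsilon_r/\theta$ of each other with probability $O(r^3\varepsilon_r/\theta)$. Outside these events, all the counts make the same elimination. The failure probabilities sum to $O(\theta)$ over $r\ge\rho$. ∎

### 5.2 Recovering the full-ballot winner

Short ballots thus identify a shortlist. The next theorem shows that they do little more.

**Theorem 5.** *Let $1\le h\le k/2$. Let $p(k,h)$ be the limit superior, as $n\to\infty$ under impartial culture, of the best probability with which a method that sees only the length-$h$ ballots outputs $W_k$. Then*
$$\Omega\Big(\frac{h/k}{\ln(k/h)}\Big)\le p(k,h)\le O\Big(\frac hk\ln^3\frac kh\Big).$$
*In particular, $\Pr(W_h=W_k)\to0$ in the large-electorate limit whenever $h=o(k)$.*

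*Proof.* Take $H=h$. Since $p(k,h)$ increases with $h$ and is at least $1/k$, we may assume that $\theta$ is small. For the lower bound, guess uniformly among the last $\min(\rho,k)$ candidates of the length-$h$ count and apply Lemma 7.

For the upper bound, note that the central limit theorem also applies conditionally on the length-$h$ ballots. So in any subsequential limit, the guess $G$ is a randomized function of their weights. Put
$$r_0=\lceil1/\theta\rceil,\qquad r_1=\lfloor1/(\theta\ell^2)\rfloor,\qquad \delta=C\sqrt{\theta\ell},$$
with $C$ large.

Fix a candidate $c$. Run the procedure that protects $c$ and always removes the lowest of the other full scores, which we call $b(r)$. Then $W_k=c$ exactly when $B_c(r)>b(r)$ for all $r\ge2$.

Write $B_c=B_c^h+D_c$. The procedure never uses the score of $c$. By Lemma 5, $D_c$ is therefore independent of $(G,B_c^h,b)$.

Let $Q$ be the probability, given $b$, that a new walk stays above $b$ in rounds $r_1,\dots,2$, conditional on its doing so in the earlier rounds. Apply $(\ast)$ to the $k-1$ other walks. It shows that $Q$ is distributed as the minimum of $r_1-1$ uniform variables, independently of the earlier values of $b$ and of the walk of $c$.

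Call $c$ *regular* if it stays above $b$ before round $r_0$ and the following three conditions hold:

- $B_c(r_0)\le\delta$;
- $B_c^h$ never rises more than $\delta$ above its value in round $r_0$;
- $Q\le3\ell/r_1$.

The expected number of candidates who reach round $r_0$ but violate the first condition is $O(\theta)$, by Lemma 6. Given that $c$ reaches round $r_0$, each other condition fails with probability at most $\theta^2$. So $W_k$ is regular with probability $1-O(\theta)$.

Now condition on $G$, $b$, $B_c^h$ and the values of $D_c$ up to round $r_0$. These determine whether $c$ is regular. A regular $c$ can win only if
$$2\delta+D_c(r)-D_c(r_0)>b(r)\qquad\text{for }2\le r\le r_1.$$
By (4), adding an independent Gaussian walk of total variance at most $2\theta$ turns $D_c(r)-D_c(r_0)$ into a copy $\tilde B$ of a full score. The added walk stays above $-\delta$ with probability at least $1/2$. So $c$ wins with conditional probability at most
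$$2\Pr\big(\tilde B(r)+3\delta>b(r)\text{ for }2\le r\le r_1\big).$$

Without the shift $3\delta$, this event has probability at most $Q$, by Harris's inequality. The shift moves the single Gaussian $\tilde B(r_1)$ by $O(\ell^{-1/2})$ standard deviations. Its likelihood ratio therefore has bounded $L^\ell$ norm. Hölder's inequality bounds the shifted probability by
$$O(Q^{1-1/\ell})=O(\ell/r_1)=O(\theta\ell^3).$$
Summing over the disjoint events $G=c$ completes the proof. ∎

### 5.3 The number of truncation winners

We next describe whom the truncated count does elect. The *approval score* $A_h(c)$ is the weight of the rankings with $c$ in their top $h$. For fixed $c$, it is a Brownian motion observed at the times $h/k$. Let $Y^h(c,R)=\mathbb E[A_h(c)\mid\mathcal G_R]$, so that $Y^h(c,\{c\})=A_h(c)$.

**Lemma 8.** *For any procedure and any $h<k$, with probability $1-O(k^{-3})$,*
$$|Y^h(c,R_r)-B^h_c(r)|\le C\,(h/k)\ln k\qquad\text{for all }r\text{ and all }c\in R_r.$$

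*Proof.* Here let $\theta=h/k$. If an $R$-prefix of length $d\le h$ ends in another candidate, then $c\in R$ is in the top $h$ with probability $q_d=(h-d)/(k-d)\le\theta$. Up to a term common to all $c\in R$, the value $Y^h(c,R)$ is therefore the length-$h$ tally of $c$ with position $d$ discounted by the factor $1-q_d$.

Let $\eta_r$ be the average over $c\in R_r$ of $Y^h(c,R_r)-Y^h(c,R_{r+1})$, reading the second term as zero for $r=k$. Then
$$Y^h(c,R_r)-B^h_c(r)=\sum_{r'\ge r}\Big(\eta_{r'}-\sum_{d\le h}(1-q_d)\zeta(r',d)-\sum_{d\le h}q_dZ_c(r',d)\Big).$$
Each of the three terms sums to a martingale with conditionally Gaussian increments, and round $k$ contributes variance $O(\theta^2)$. The third has total variance at most $\theta^3$. In round $r<k$, the second has variance at most $(v_h(r)-v_h(r+1))/r\le\theta^2/r$.

For the first, let $N$ count the members of $R_r$ in the top $h$. The conditional expectation of $N$ changes in round $r$ only on the event $F$ that the candidate just eliminated is first in $R_{r+1}$ and lies in the top $h$. So $\eta_r$ has variance at most
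$$r^{-2}\,\mathbb E[N^2\mathbf 1_F]\le r^{-2}\min(\theta,1/r)(r\theta+r^2\theta^2)\le2\theta^2/r.$$
All three total variances are thus $O(\theta^2\ln k)$. The Gaussian maximal inequality and a union bound over $c$ finish the proof. ∎

For the next lemma, let $k$ be large and suppose that
$$41\ln k\le H\le k/(\ln k)^{5/2}. \tag{6}$$
Call the lengths $H\le h\le(1+1/\ell)H$ the *window* of $H$. Define $z$ and $u$ by
$$\rho\,\bar\Phi(z)=C_1\ln k,\qquad u=z\sqrt\theta,$$
where $C_1$ is a large constant. Then $\ell\le z^2\le3\ell$ and $z^2=2\ell+O(\ln\ln k)$. Also $\sigma=\Theta(\sqrt\theta/z)$, and the error in Lemma 8 is below $\sigma$ throughout the window.

We will use that changing the threshold $u$ by $O(\sigma)$, or the variance $\theta$ by a factor $1+O(1/\ell)$, changes the tail probability $\bar\Phi(z)$ by only a constant factor.

**Lemma 9.** *Under (6), with probability $1-O(\theta)$, every $h$ in the window has a shortlisted winner with $A_h(W_h)\ge u-5\sigma$.*

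*Proof.* Fix $h$, and use the procedure that follows the full count to the shortlist and the length-$h$ count afterwards. On the event of Lemma 7, this is the length-$h$ count. Condition on a record $\mathcal H$ satisfying (5) at $r=\rho$. For shortlisted $c$ and $r\le\rho$, set
$$X_c(r)=y_c+B_c^h(r)-B_c^h(\rho),\qquad V(r)=\sigma^2+v_h(r)-v_h(\rho).$$
These walks are i.i.d., and on the event of Lemma 7 they are within $\sigma$ of the actual scores. By Lemma 6, each dominates a Brownian motion observed at the times $V(r)$, and satisfies $\Pr(X_c(r)>C\sigma+x)\le e^{-x^2/(2V(r))}$ for $x\ge0$.

*The eliminated scores are low.* Put $r_1=\lceil\theta^{-0.99}\rceil$, $r_2=\lceil\ell\ln k\rceil<r_1$, and
$$x_r=C\sigma+\sqrt{2V(r)\ln(6\rho/r)}.$$
The expected number of walks above $x_r$ in round $r$ is at most $r/6$. By Chernoff's bound, with probability $1-O(k^{-3})$, fewer than $r$ walks exceed $x_r$ in every round $r_2\le r\le\rho$. The score eliminated in such a round is then at most $x_r+\sigma$.

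For a constant $K$ independent of $C_1$, we claim that
$$x_r+3\sigma\le\begin{cases}K\sigma+uV(r)/(2\theta),& r_1\le r\le\rho,\\ u,& r_2\le r\le r_1.\end{cases} \tag{7}$$
There are three ranges to check.

- For $r\ge1/\theta$, (4) gives $\rho/r\le2V(r)/\sigma^2$. The bound follows because $\sqrt{s\ln(12s)}=o(s)$ and $u/\theta=\Theta(1/\sigma)$.
- For $r_1\le r<1/\theta$, use $V(r)\ge\theta/2$ and $\ln(6\rho/r)\le0.02\,\ell$.
- For $r_2\le r\le r_1$, use $V(r)=\theta(1+O(1/\ell))$ and $2\ln(6\rho/r_2)\le z^2-\ln\ell+O(1)$.

*Some walk stays high.* Call $c$ a *champion* if $X_c(r)\ge x_r+3\sigma$ for $r_2\le r\le\rho$ and $X_c(r_2)\ge u$. The dominated Brownian motion exceeds $u+\sigma$ at time $V_1=V(r_1)$ with probability $\Omega(\bar\Phi(z))$.

Given such an endpoint, write its bridge as $\gamma(v)-(v/V_1)\gamma(V_1)$, where $\gamma$ is a Brownian motion. The path lies above the first bound in (7) provided that $\gamma(V_1)\le u/20$ and
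$$\gamma(v)+uv/(4\theta)\ge K\sigma\qquad\text{for all }v\ge\sigma^2.$$
The first event has probability tending to one. The second has probability $\Omega(1)$ by Brownian scaling, since its drift is $\Theta(1/\sigma)$.

After round $r_1$, the remaining variance is $O(\theta^{1.01})=o(\sigma^2)$, so the walk stays above $u$ with probability at least $1/2$. Each shortlisted candidate is thus independently a champion with probability $\Omega(\bar\Phi(z))$. For $C_1$ large, a champion exists with probability at least $1-k^{-3}$, and it survives to round $r_2$.

*The last rounds change little.* After round $r_2$, each walk has remaining variance $O(r_2\theta^2)$. This is $o(\sigma^2/\ln k)$ by (6). So with probability $1-O(k^{-3})$, no walk moves more than $\sigma$ from its value in round $r_2$. The winner either is the champion or is ahead of the champion in some such round. Hence $B^h_{W_h}(1)\ge u-4\sigma$, and Lemma 8 gives $A_h(W_h)\ge u-5\sigma$.

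The exceptional events in Lemmas 6 and 7 are shared by all $h$. A union bound over $h$ handles the others. ∎

**Theorem 6.** *Under impartial culture in the limit $n\to\infty$, the number $T$ of truncation winners satisfies*
$$\Omega\Big(\frac{\ln^2k}{\ln\ln k}\Big)\le T\le\ln^3k\,\ln\ln k$$
*with probability tending to one as $k\to\infty$.*

*Proof.* Fix $H$ satisfying (6), with shortlist $R$, and put $\Delta_h(c)=A_h(c)-Y^h(c,R)$. Given everything revealed up to the shortlist, $h\mapsto\Delta_h(c)$ is a centered Gaussian process. Adding an independent centered Gaussian process to it produces a Brownian motion at the times $h/k$. Below, we discard the exceptional events of Lemmas 6–9 and take expectations over $y_c$ using (5). Note that (5) gives $\mathbb E\,e^{O(y_c^+/\sigma)}=O(1)$.

*Upper bound.* By Lemmas 7 and 8, $Y^h(c,R)\le y_c+2\sigma$ throughout the window. By Lemma 9, every winner $c$ in the window therefore has
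$$\max_h\Delta_h(c)\ge u-7\sigma-y_c.$$
Symmetry of the added process and the reflection principle bound the conditional probability of this event by
$$4\bar\Phi\Big(\frac{u-7\sigma-y_c}{\sqrt{\theta(1+1/\ell)}}\Big)\le C\,\bar\Phi(z)\,e^{Cy_c^+/\sigma}.$$
Here we used $\bar\Phi(z-x)\le\bar\Phi(z)e^{(z+1)x}$ for $x\ge0$. So the expected number of such candidates is $O(\rho\bar\Phi(z))=O(\ln k)$.

The range (6) is covered by $O(\ln^2k)$ windows, with $O(\ell)$ of them per doubling of $H$. Their failure probabilities $O(\theta)$ sum to $o(1)$. The shorter lengths give $O(\ln k)$ winners. By Lemma 7, the winners at all longer lengths lie, with probability $1-o(1)$, in one shortlist of size $O((\ln k)^{5/2}\ln\ln k)$. Markov's inequality gives the upper bound.

*Lower bound.* Choose $\Omega(\ln^2k/\ln\ln k)$ lengths in $[k^{1/3},k^{1/2}]$ whose logarithms are at least $C_2\ln\ln k/\ln k$ apart, for a large constant $C_2$. Take two of them, $h<h'$. Use unprimed parameters for $H=h$ and primed ones for $H=h'$. Put $w=\ln(h'/h)$ and $\kappa=e^{-w/2}$.

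Lemmas 7 and 8 give $Y^h(c,R),\,Y^{h'}(c,R)\le y_c+2\sigma$, because $\theta'\ln k=o(\sigma)$. If the same candidate $c$ wins at both lengths, then $c\in R$, and Lemma 9 gives
$$\frac{\Delta_h(c)}{\sqrt\theta}+\frac{\Delta_{h'}(c)}{\sqrt{\theta'}}\ \ge\ z+z'-O\Big(\frac{1+y_c^+/\sigma}{z}\Big).$$
The left side has variance at most $2+2\kappa$. By Chernoff's bound and (5), the expected number of such candidates is at most
$$C\rho\exp\Big(-\frac{(z+z')^2}{4+4\kappa}\Big)\le(\ln k)^{C}\exp\big(w-\ell'\tanh(w/4)\big),$$
where $C$ does not depend on $C_2$. This uses $(z+z')^2\ge8\ell'-O(\ln\ln k)$ and $\ell=\ell'+w$.

We have $\ell'\ge\frac12\ln k$. The function $\frac12\ln k\,\tanh(w/4)-w$ is concave. Checking the endpoints shows that it is at least $(C_2/10)\ln\ln k$ for $C_2\ln\ln k/\ln k\le w\le\frac16\ln k$. There are fewer than $\ln^4k$ pairs of lengths. So for large $C_2$, all the chosen lengths have different winners with probability $1-o(1)$. ∎

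## 6 Discussion

The classical one-dimensional restrictions do not stabilize IRV against the choice of ballot length. They rule out only a vanishing fraction of the candidates as truncation winners. Our constructions need many candidates and carefully chosen tallies, so they show what these restrictions permit and do not predict what real electorates do. Under impartial culture with many voters, the number of winners is polylogarithmic, although a short ballot rarely produces the full-ballot winner.

Several gaps remain. We have not determined the constant in the $\sqrt k$ term for partial ballots, the exact power of $\log k$ in Theorem 6, or the exact logarithmic factor in Theorem 5. Our random results take the number of voters to infinity first, and do not say how many voters that requires. Finally, the typical number of truncation winners when voters and candidates are both drawn at random on a line remains open.
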